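\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\V}{\mathbb V}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\hE}{\hat{\mathcal E}}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\diag}{diag}

\title{Two-Stage Inference from First-Stage Summary Statistics:\\ Sharp Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We determine how large the first stage of a two-stage extremum estimator can be when only its estimate and robust covariance matrix are available. Consider a least squares first stage with $k$ regressors, $n$ observations, leverages of order $k/n$, and heteroskedastic non-normal errors. We show that debiasing by Gaussian simulation gives valid inference whenever $k=o(n^{3/4})$. We then prove that, with fixed effects in the first stage, no method using the same information can go further. The obstacle is a failure of identification. With $T$ observations per effect, there are populations whose estimates and standard errors have exactly the same distribution, but whose second-stage parameters differ by order $T^{-2}$. If $r$ sample moments are reported, the threshold becomes $n^{1-1/(2r)}$. Beyond it, we find the local minimax error for bounded outcomes, including its constant, and an estimator that attains it. Finally, the identified set for the distribution of the effects has worst-case Wasserstein diameter of exact order $T^{-r/(r+1)}$. For estimates and standard errors, this is $T^{-2/3}$.

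\medskip
\noindent\textbf{Keywords}: Two-stage Estimators, Summary Statistics, Simulation Methods, Partial Identification, High-Dimensional Asymptotics

\smallskip
\noindent\textbf{JEL Classification}: C13, C14, C15, C23, C55.
\end{abstract}

\section{Introduction}
Many empirical studies estimate a large number of parameters in a first stage (FS) and feed them into a nonlinear second stage (SS). The two stages are often run by different people. The records behind estimated school, firm, or neighborhood effects may be confidential, so that the SS researcher receives only a vector of estimates and a covariance matrix. The method of \citet{HM} suits this situation. They draw from the estimated distribution of the FS estimator, evaluate the SS score at each draw, and use the results to remove bias and build confidence intervals (CIs). Their theory requires the bias of the plug-in estimator to be at most of the order of its standard error, and it assumes that the simulated bias is consistent. With $k$ FS regressors and $n$ observations, the first requirement generally means $k=O(\sqrt n)$.

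This leaves three questions:
\begin{enumerate}\itemsep0pt
\item How large can $k$ be before simulation from the normal approximation fails?
\item Can any other method do better with the same summary statistics?
\item What can be learned beyond that point, and what is gained by reporting more?
\end{enumerate}

This paper answers them for a least squares FS that is independent of the SS data. Our first result is that the simulation method works well outside the range for which it was proposed. For a general design with maximal leverage $h$, its remaining bias is $O(h^2)$. When $h$ is of order $k/n$, inference is valid for $k=o(n^{3/4})$.

Our main result is that this range cannot be enlarged. Suppose that the FS estimates $k$ group means from $T$ observations each. We construct two populations of groups under which the sample mean and its standard error have \emph{exactly} the same joint distribution, while the SS parameter differs by order $T^{-2}$. This holds for smooth SS objectives whose expected score has a nonzero third derivative in the generated regressor. Additional groups, additional smoothness, and more elaborate corrections do not help. If the FS reports $r$ sample moments per group, the gap is of order $T^{-r}$ and the threshold is $k\asymp n^{1-1/(2r)}$.

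Beyond the threshold, the smallest attainable error is $B_nT^{-r}$, for an explicit constant $B_n$ that comes from the classical moment problem. We give an estimator that attains this constant and a CI that is valid on both sides of the threshold. We also study the distribution of the group means. Its identified set has worst-case Wasserstein diameter of order $T^{-1/2}$ given the estimates alone, $T^{-2/3}$ given their standard errors as well, and $T^{-r/(r+1)}$ given $r$ moments.

These results add to the literature on two-stage estimation with many covariates. \citet{CJM} validate the jackknife for $k=O(\sqrt n)$ and, unlike us, allow dependent stages. Higher-order corrections tolerate noisier first stages \citep{DJ,Kol,BJW,BJNW}. They rely on the FS microdata or on a correctly specified likelihood. Our lower bound shows that some such input is necessary.

We also contribute to the literature that treats estimates and standard errors as data. \citet{JW} obtain the condition $k/T^4\to0$ for first-order corrections based on independent noisy estimates. One of their corrections adds Gaussian noise, an idea that goes back to \citet{CS}. We extend this type of guarantee to extremum estimators with correlated FS estimates, and we show that the condition is necessary when the error distributions are unknown. \citet{CDI} quantify the cost of the normal approximation for nonparametric empirical Bayes and show that their regret bound is tight for the nonparametric maximum likelihood estimator. Our lower bounds concern a different target and apply to all procedures. A recent preprint \citep{Rec} studies identification from another kind of report, the means of subgroups within each cluster. We know of no earlier result that determines the information lost by reporting estimates and standard errors.

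Several tools in the proofs are classical. Lower bounds for functionals are commonly obtained from two priors \citep{LNS,CL}. Ours are built from two samples with equal power sums, that is, from a solution of the Prouhet--Tarry--Escott problem. Exchanging such samples is a Markov move in the sense of \citet{DS}. The differential equation that the move induces is a version of the toric equations satisfied by hypergeometric polynomials \citep{SST}. The new step is to apply the adjoint of this equation to suitable test functions. This produces indistinguishable populations that are as far apart as possible.

\paragraph{Plan of the Paper}
Section \ref{sec:frame} states the model. Section \ref{sec:over} explains the argument in an example. Section \ref{sec:main} contains the results, and Section \ref{sec:app} applies them to common estimators. Section \ref{sec:conc} concludes. Proofs are in the Appendix.

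\paragraph{Notation}
We write $\E$ and $\V$ for expectation and variance, $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_{L^a}$ for the $L^a$ norm of a random variable. Also, $(T)_l=T(T-1)\cdots(T-l+1)$, and $e_l$ is the $l$-th elementary symmetric polynomial. The constant $C$ does not depend on sample sizes and may change between lines. Designs, distributions, and true parameters may all depend on $n$.

\section{Framework}\label{sec:frame}
The FS is the regression $d_t=z_t'\gamma_0+\nu_t$, $t=1,\dots,N$, with nonrandom $z_t\in\R^k$ stacked in a matrix $Z$ of rank $k$. Let $\hat\gamma$ be the least squares estimator, $\hat\nu_t$ the residuals, and
\[
\hat V=(Z'Z)^{-1}\Big(\sum_t\hat\nu_t^2z_tz_t'\Big)(Z'Z)^{-1}.
\]
SS unit $i=1,\dots,n$ has data $w_i$ and a latent regressor $\beta_i=x_i'\gamma_0$. The $x_i$ are known, nonrandom, and stacked in $X$. Put $\hat\beta_i=x_i'\hat\gamma$. The plug-in estimator $\hat\theta$ and the parameter $\theta_0$ maximize, respectively,
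\[
Q_n(\theta)=\frac1n\sum_{i=1}^nq(\theta,w_i,\hat\beta_i)\qquad\text{and}\qquad
Q(\theta)=\frac1n\sum_{i=1}^n\E\, q(\theta,w_i,\beta_i)
\]
over a fixed compact convex set $\Theta\subset\R^{K_\theta}$. Define $H=X(Z'Z)^{-1}Z'$, $P=Z(Z'Z)^{-1}Z'$, and the maximal leverage
\[
h=\max\Big\{\max_i\sum_tH_{it}^2,\ \max_tP_{tt}\Big\}.
\]
Unless stated otherwise, $r\ge2$ is a fixed integer. It equals $2$ when the FS reports $(\hat\gamma,\hat V)$.

\begin{assumption}[First Stage]\label{a:fs}
The $\nu_t$ are independent, with $\E\nu_t=0$ and $\E\nu_t^8\le C$. Moreover, $\|H\|\le C$ and $h\to0$.
\end{assumption}

\begin{assumption}[Second Stage]\label{a:ss}\hfill\\
(i) The $w_i$ are mutually independent and independent of the FS errors.\\
(ii) For $|a|\le3$ and $l\le2r+1$, the derivatives $\partial_\theta^a\partial_\beta^lq(\theta,w,\beta)$ are continuous on $\Theta\times\R$ and bounded in absolute value by $M(w)$, where $\E M(w_i)^4\le C$.\\
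(iii) For some $c_0>0$, $\Theta$ contains the ball of radius $c_0$ around $\theta_0$, and $Q(\theta_0)-Q(\theta)\ge c_0\|\theta-\theta_0\|^2$ on $\Theta$.
\end{assumption}

If both stages use the same covariates, then $H=P$ and $\|H\|=1$. The bound in (ii) is global in $\beta$. When the $\beta_i$ lie in a known compact interval, it can be enforced by smoothly cutting off $q$ outside a neighborhood of that interval. This does not change $\theta_0$.

The lower bounds and exact constants concern a FS with group fixed effects.

\begin{assumption}[Grouped Design]\label{a:gr}
There are $k$ independent groups. In group $j$, the FS outcomes $d_{j1},\dots,d_{jT}$ are i.i.d.\ from an unknown distribution $F_j$ on $[0,1]$ with mean $b_j=b(F_j)$. The FS regressors are group indicators. Each group contains $L$ SS units, and $\beta_i=b_{j(i)}$, where $j(i)$ is the group of unit $i$. Finally, $1\le L\le CT$ and $T\to\infty$.
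\end{assumption}

Here $n=kL$, $h=1/T$, and $\|H\|^2=L/T$, so Assumption \ref{a:fs} holds. Let $u(F)$ be the vector of the first $r$ moments of $F$. The \emph{report} of group $j$ is its sample counterpart,
\[
\hat u_j=\frac1T\sum_{t=1}^T\big(d_{jt},d_{jt}^2,\dots,d_{jt}^r\big),
\]
whose first coordinate is the sample mean $\hat b_j$. A procedure is \emph{summary-based} if it is a function of the reports, the SS data, and independent random numbers.

For $r=2$, the reports are equivalent to $(\hat\gamma,\hat V)$. Summary-based procedures then include everything computed from draws from $N(\hat\gamma,\hat V)$, from shrinkage estimates based on $(\hat\gamma,\hat V)$, or from a posterior under a normal working likelihood with group-specific means and variances.

We write $m=\partial_\theta q$ for the score and $m^{(l)}=\partial_\beta^lm$. Let $m_i^{(l)}$ and $\hat m_i^{(l)}$ be its values at $(\theta_0,w_i,\beta_i)$ and $(\hat\theta,w_i,\hat\beta_i)$, with the superscript dropped for $l=0$. Let $A=-\partial_\theta^2Q(\theta_0)$ and $\hat A=-\partial_\theta^2Q_n(\hat\theta)$. The target of inference is $c'\theta_0$ for a fixed vector $c$.

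\section{Overview of the Approach}\label{sec:over}
\begin{example}[Third moment of the effects]
Take the grouped design with $L=T$ and $r=2$, and let $q=-(\theta-\beta^3)^2/2$. Then $\theta_0=k^{-1}\sum_jb_j^3$. With microdata, averaging $d_{jt_1}d_{jt_2}d_{jt_3}$ over distinct triples gives an unbiased and $\sqrt n$-consistent estimator for every $T\ge3$.

With summary statistics, the natural estimator of $b_j^3$ is $\hat b_j^3-3\hat b_js_j^2/T$, where $s_j^2$ is the unbiased sample variance. Its mean is $b_j^3-2\mu_3(F_j)/T^2$, where $\mu_3$ is the third central moment. This bias is negligible when $T^{-2}=o(n^{-1/2})$, that is, when $k=o(n^{3/4})$.

One might hope to estimate the average of $\mu_3(F_j)$ by pooling groups, because the covariance of $\hat b_j$ and $s_j^2$ is $\mu_3(F_j)/T$. However, the true means and variances can also covary across groups. We show that no feature of the reports separates the two explanations.

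The lists $(\frac14,\frac14,1)$ and $(0,\frac34,\frac34)$ have the same sum and the same sum of squares. Fixing three of the $T$ observations at either list therefore gives the same report. Let $F$ be supported on $\{0,\frac14,\frac34,1\}$, with probability vector $p$. The expectation of a symmetric statistic is a polynomial in $p$, and fixing an observation acts on it as a differential operator. Let $\cL$ be $T$ times the difference between the operators of the two lists. Then
\[
\cL\,\E_p\chi(\hat u)=0\quad\text{for every function }\chi,\qquad\text{while}\qquad
\cL\,b(p)^3=\frac3{8(T-1)(T-2)}.
\]
Now apply the adjoint $\cL^*$ to a smooth probability density $\varphi$ supported inside the simplex. The function $\cL^*\varphi$ is bounded uniformly in $T$ and integrates to zero. After normalization, its positive and negative parts are two populations of groups. By the first identity, they generate the same distribution of reports. By the second, their values of $\E b^3$ differ by order $T^{-2}$.
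\end{example}

The general results come from choosing the lists and $\varphi$ with more care. A density spread along a segment on which $u(F)$ is constant gives the exact minimax constant. An oscillating $\varphi$ gives the Wasserstein diameter.

\section{Inference from Summary Statistics}\label{sec:main}
\subsection{Gaussian Simulation}
Draw $\bar\gamma_1,\dots,\bar\gamma_\kappa$ independently from $N(\hat\gamma,\hat V)$, and define
\[
\hE_s=\frac1{\sqrt n}\sum_{i=1}^nm(\hat\theta,w_i,x_i'\bar\gamma_s),\qquad
\theta^*=\hat\theta-\frac{\hat A^{-1}}{\kappa\sqrt n}\sum_{s=1}^\kappa\hE_s.
\]
This is the debiased estimator of \citet{HM}, in the version that evaluates the observed score at each draw. Let $\hat\Sigma=n^{-1}\sum_i\hat m_i\hat m_i'$, and let $\zeta_s$ be independent standard normal vectors. Their CI runs between the $\alpha/2$ and $1-\alpha/2$ sample quantiles of
\begin{equation}\label{eq:ci}
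c'\hat\theta-n^{-1/2}c'\hat A^{-1}\big(\hat\Sigma^{1/2}\zeta_s+\hE_s\big),\qquad s=1,\dots,\kappa.
\end{equation}
The usual linear term of two-stage estimation \citep{MT} and its variance are
\[
U_n=\frac1{\sqrt n}\sum_{i=1}^n\big\{m_i+\E(m_i^{(1)})(\hat\beta_i-\beta_i)\big\},\qquad\sigma_n^2=\V(c'A^{-1}U_n).
\]

\begin{theorem}[Validity of Gaussian Simulation]\label{t:sim}
Let Assumptions \ref{a:fs} and \ref{a:ss} hold with $r=2$, and let $\kappa\to\infty$ at any rate.\\
(i) $\sqrt n(\theta^*-\theta_0)=A^{-1}U_n+O_p(\sqrt n\,h^2)+o_p(1)$.\\
(ii) If $nh^4\to0$ and $\liminf\sigma_n>0$, then $\sqrt n\,c'(\theta^*-\theta_0)/\sigma_n$ converges in distribution to $N(0,1)$. The CI based on \eqref{eq:ci} has asymptotic coverage at least $1-\alpha$, with equality if $\E m_i=0$ for every $i$.
\end{theorem}

When $h=O(k/n)$, the condition $nh^4\to0$ follows from $k=o(n^{3/4})$. The vector $\hat\gamma$ need not be close to normal, and the errors may be skewed and heteroskedastic.

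\subsection{Impossibility Results}
Let $\mathcal M_r$ be the set of vectors $u(F)$ as $F$ ranges over distributions on $[0,1]$. For $u\in\mathcal M_r$, let $\mu^-(u)$ and $\mu^+(u)$ be the smallest and largest central moments of order $r+1$ among distributions with $u(F)=u$. Define the width and midpoint
\[
\omega=\mu^+-\mu^-,\qquad\bar\mu=(\mu^++\mu^-)/2.
\]
Both are continuous on the compact set $\mathcal M_r$.\footnote{Up to a common polynomial in $u$, $\mu^+$ is concave and upper semicontinuous, and $\mu^-$ is convex and lower semicontinuous. Both are therefore continuous in the interior. They agree on the boundary, where the representing distribution is unique \citep[Chapter II]{KS}. Semicontinuity then gives continuity on the boundary.}
For $r=2$, with mean $b\in(0,1)$ and variance $\sigma^2$,
\begin{equation}\label{eq:omega}
\mu^-=\frac{\sigma^4}b-b\sigma^2,\qquad\mu^+=(1-b)\sigma^2-\frac{\sigma^4}{1-b},\qquad
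\omega=\sigma^2\Big(1-\frac{\sigma^2}{b(1-b)}\Big).
\end{equation}
Thus $\omega>0$ unless the outcome is constant or takes only the values $0$ and $1$.

A \emph{population} $\Pi$ is a probability measure on distributions $F$ on $[0,1]$. Drawing $F$ from $\Pi$, and then $T$ observations from $F$, generates a report. Two populations are \emph{observationally equivalent} if their reports have the same distribution.

\begin{theorem}[Observational Equivalence]\label{t:eq}
Fix $r\ge1$, $u\in\mathcal M_r$, and $\varepsilon>0$. For every sufficiently large $T$, there are observationally equivalent populations $\Pi_+$ and $\Pi_-$, supported on $\{F:\|u(F)-u\|\le\varepsilon\}$, such that
\[
\left|T^r\big\{\E_{\Pi_+}g(b(F))-\E_{\Pi_-}g(b(F))\big\}-\frac{g^{(r+1)}(u_1)\,\omega(u)}{r+1}\right|\le\varepsilon
\]
for all $g\in C^{r+2}(\R)$ whose derivatives of orders $0,\dots,r+2$ are bounded by one.
\end{theorem}

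The proof uses discrete distributions, but discreteness is not the source of the problem. For $r=2$, add i.i.d.\ centered normal noise to the $T$ outcomes. By rotation invariance, the conditional law of the new report depends only on the old report. The two populations thus remain equivalent, and their errors now have smooth densities.

To state the consequence for extremum estimators, define
\begin{equation}\label{eq:B}
\lambda_j=c'A^{-1}\frac1L\sum_{i:j(i)=j}\E m_i^{(r+1)},\qquad
B_n=\frac1{2(r+1)k}\sum_{j=1}^k|\lambda_j|\,\omega\big(u(F_j)\big).
\end{equation}
Fix the distributions of the $w_i$ and a reference array $(F_1^\circ,\dots,F_k^\circ)$. Let $\cN_\varepsilon$ be the set of arrays with $\|u(F_j)-u(F_j^\circ)\|\le\varepsilon$ for all $j$. The parameter $\theta_0$ varies over $\cN_\varepsilon$ through the group means.

We call an estimator $t_n$ \emph{uniformly centered normal} if the bounded Lipschitz distance between the law of $\sqrt n(t_n-c'\theta_0)$ and a centered normal law tends to zero uniformly over $\cN_\varepsilon$. The normal variance may depend on $n$ and on the array, but must be bounded.

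\begin{theorem}[Local Minimax Bound]\label{t:low}
Let Assumptions \ref{a:ss} and \ref{a:gr} hold at the reference array, and evaluate $B_n$ there. Fix $\eta>0$. The following hold for all sufficiently small $\varepsilon>0$.\\
(i) If $nT^{-2r}\to\infty$, every summary-based estimator $t_n$ satisfies
\[
\liminf\ \sup_{\cN_\varepsilon}\Pp\big(|t_n-c'\theta_0|\ge(B_n-\eta)T^{-r}\big)\ge\tfrac12.
\]
Moreover, every summary-based interval $I_n$ with $\liminf\inf_{\cN_\varepsilon}\Pp(c'\theta_0\in I_n)\ge1-\alpha$ satisfies
\[
\liminf\ \sup_{\cN_\varepsilon}\Pp\big(\operatorname{length}(I_n)\ge2(B_n-\eta)T^{-r}\big)\ge1-2\alpha.
\]
(ii) If $\liminf nT^{-2r}>0$ and $\liminf B_n>0$, no summary-based estimator is uniformly centered normal.
\end{theorem}

The bound holds near every reference array and does not decrease as groups are added. It concerns $\theta_0$ as the maximizer of $Q$, with no restriction linking the law of $w_i$ to $\beta_i$. Such a restriction, for example a correctly specified SS likelihood, makes $w_i$ a second measurement of $\beta_i$. The theorem does not rule out gains from exploiting it.

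\subsection{Optimal Bias Reduction}
We now attain the constant $B_n$. Let $\hat\mu_{a,j}$ be the $a$-th sample central moment in group $j$. For $a\le r$, it is a function of the report. For $l=0,\dots,2r$, define
\[
a_{l,j}=\frac1{(T)_l}\times\text{coefficient of $z^l$ in }\exp\Big(T\sum_{a=2}^r\frac{(-1)^{a-1}}a\,\hat\mu_{a,j}z^a\Big).
\]
For a function $f$ of the group mean, its corrected value is
\begin{equation}\label{eq:C}
\mathcal C_jf=\sum_{l=0}^{2r}a_{l,j}f^{(l)}(\hat b_j)+\frac{(-1)^r\,\bar\mu(\hat u_j)}{(r+1)T^r}f^{(r+1)}(\hat b_j).
\end{equation}
The sum is the part of the classical unbiased estimator of a polynomial \citep{Hal} that can be computed from the report. The last term replaces the first unreported moment with the midpoint of its feasible range.

Let $\tilde S(\theta)=n^{-1}\sum_i\mathcal C_{j(i)}m(\theta,w_i,\cdot)$. Starting from $\theta^{[0]}=\hat\theta$, take $r$ steps
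\[
\theta^{[l+1]}=\theta^{[l]}+\hat A^{-1}\tilde S(\theta^{[l]}),
\]
and set $\tilde\theta=\theta^{[r]}$. Let $\hat G$ have rows $\hat m_i^{(1)\prime}$, and put
\[
\hat\sigma_n^2=c'\hat A^{-1}\big(\hat\Sigma+n^{-1}\hat G'X\hat VX'\hat G\big)\hat A^{-1}c.
\]
Finally, obtain $\hat B_n$ from \eqref{eq:B} by substituting $\hat A$, $\hat m_i^{(r+1)}$, and $\hat u_j$ for $A$, $\E m_i^{(r+1)}$, and $u(F_j)$.

\begin{theorem}[Attainment]\label{t:up}
Let Assumptions \ref{a:ss} and \ref{a:gr} hold, with no restriction on the growth of $k$.\\
(i) For a nonrandom $\tilde B_n$ with $|\tilde B_n|\le B_n$,
\[
c'(\tilde\theta-\theta_0)=n^{-1/2}c'A^{-1}U_n+\tilde B_nT^{-r}+o_p\big(n^{-1/2}+T^{-r}\big).
\]
(ii) If $\liminf\sigma_n>0$, then for every $\eta>0$ the interval
\[
c'\tilde\theta\pm\big\{z_{1-\alpha/2}\,\hat\sigma_n/\sqrt n+(\hat B_n+\eta)T^{-r}\big\}
\]
has asymptotic coverage at least $1-\alpha$, where $z_{1-\alpha/2}$ is the standard normal quantile. If $L\to\infty$ or the $m_i^{(r+1)}$ are nonrandom, then $\hat B_n=B_n+o_p(1)$.
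\end{theorem}

When $nT^{-2r}\to\infty$, Theorems \ref{t:low} and \ref{t:up} identify the local minimax error as $B_nT^{-r}$. If also $\hat B_n$ is consistent, the length of the interval matches the lower bound up to the arbitrary constant $\eta$.

\begin{corollary}[Dimension Threshold]\label{c:thr}
In the setting of Theorem \ref{t:low}, let $\liminf B_n>0$ and let $\varepsilon$ be small. A summary-based estimator that is $\sqrt n$-consistent uniformly over $\cN_\varepsilon$ exists if and only if $n=O(T^{2r})$. A uniformly centered normal one exists if and only if $n=o(T^{2r})$. When $L=T$, these conditions are
\[
k=O\big(n^{1-1/(2r)}\big)\qquad\text{and}\qquad k=o\big(n^{1-1/(2r)}\big).
\]
For $r=2$, the estimator $c'\theta^*$ has each property whenever any summary-based estimator has it.
\end{corollary}

Thus standard errors support centered inference up to $k=o(n^{3/4})$, and reporting skewness extends the range to $k=o(n^{5/6})$. With one SS observation per group, the corresponding conditions are $k=o(T^4)$ and $k=o(T^6)$.

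\subsection{The Distribution of the Effects}
Some second stages are not smooth, and the distribution of the effects is often of interest in itself. For $s>0$, let $\mathcal H_s$ be the unit H\"older ball on $[-1,2]$. Its members have derivatives of orders $0,\dots,\lceil s\rceil-1$ bounded by one, and the last of these is H\"older with exponent $s-\lceil s\rceil+1$ and constant one. Define
\[
\mathcal D_{r,s}(T)=\sup\big|\E_\Pi g(b(F))-\E_{\Pi'}g(b(F))\big|,
\]
where the supremum is over $g\in\mathcal H_s$ and observationally equivalent $\Pi,\Pi'$. This is the uncertainty that can remain with infinitely many groups. By Kantorovich duality, $\mathcal D_{r,1}(T)$ is the largest $L_1$-Wasserstein diameter of an identified set for the distribution of $b(F)$.

\begin{theorem}[Diameter of the Identified Set]\label{t:res}
For $r\ge1$ and $0<s<r+1$, there is $C=C(r,s)$ such that, for all large $T$,
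\[
C^{-1}\,T^{-rs/(r+1)}\le\mathcal D_{r,s}(T)\le C\,T^{-rs/(r+1)}.
\]
\end{theorem}

For comparison, the microdata identify $T$ moments of $b(F)$, which bounds the Wasserstein diameter by $C/T$ \citep{KV,TKV}. No fixed number of sample moments achieves this order.

\section{Three Second Stages}\label{sec:app}
We evaluate the bound for $r=2$, where $B_n=(6k)^{-1}\sum_j|\lambda_j|\,\omega(u(F_j))$ and $\omega$ is given by \eqref{eq:omega}.

\emph{Linear regression.} The score of a regression of $y_i$ on $\beta_i$ is quadratic in $\beta_i$. Hence $B_n=0$, and the obstacle is absent. This agrees with the familiar fact that standard errors suffice to correct attenuation bias.

\emph{Poisson pseudo-likelihood.} For $q=y(\theta_1+\theta_2\beta)-e^{\theta_1+\theta_2\beta}$, we have
\[
m^{(3)}=-e^{\theta_1+\theta_2\beta}\big(\theta_2^3,\ \theta_2^3\beta+3\theta_2^2\big)'.
\]
This does not involve $y$, so $\hat B_n$ is consistent for any $L$. If $\theta_2\ne0$ and $c\ne0$, then $\lambda_j$ vanishes for at most one value of $b_j$.

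\emph{Between-group inequality.} The Theil index is built from $\theta_0=k^{-1}\sum_jb_j\log b_j$, for which $|\lambda_j|=b_j^{-2}$. Suppose that the groups have means near $0.1$ and variances near $0.02$. Then $B_n\approx0.26$, while the standard error is about $0.18/\sqrt{kT}$. For $T=10$, these two leading terms are equal at about $500$ groups. For $T=30$, they are equal at about $14{,}000$ groups.

\section{Conclusion}\label{sec:conc}
Estimates and robust covariance matrices support centered two-stage inference up to $k=o(n^{3/4})$, and Gaussian simulation covers this entire range. Past it, the information needed to remove the bias can be absent from the report. Each additional sample moment reduces the unavoidable error by a factor of order $T$. The constant $B_n$ tells a data provider what another moment is worth for a given analysis.

Our positive results assume independent stages and a least squares FS. The lower bounds are proved for the grouped design. They exclude a better general-purpose method, but not improvements for particular designs or under restrictions on the error distributions.

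\appendix
\section{Appendix -- Proofs}
\subsection{Proof of Theorem \ref{t:sim}}\label{p:sim}
Let $\delta=H\nu$, so that $\delta_i=\hat\beta_i-\beta_i$. Put $\Omega=\V(\delta)$ and $\hat\Omega=X\hat VX'=H\diag(\hat\nu_t^2)H'$, with diagonal entries $v_i$ and $\hat v_i$. Write $M_i=M(w_i)$.

Since $H=HP$, we have $|H_{it}|\le h$, and each column of $H$ has norm at most $C\sqrt h$. The Marcinkiewicz--Zygmund inequality gives $\|y'\nu\|_{L^8}\le C\|y\|$ for nonrandom $y$. Hence
\begin{equation}\label{eq:mz}
\|\delta_i\|_{L^8}+\|\hat\nu_t-\nu_t\|_{L^8}\le C\sqrt h,\qquad\|\hat\nu_t^2-\nu_t^2\|_{L^2}\le C\sqrt h.
\end{equation}

\begin{lemma}\label{l:var}
For nonrandom $y\in\R^n$:\\
(a) $\V(\sum_iy_i\delta_i^l)\le Ch^{l-1}\|y\|^2$ for $l=1,2,3$, and $|\E\delta_i^3|\le Ch^2$;\\
(b) $\|\hat v_i-v_i\|_{L^2}\le Ch^{3/2}$ and $\|\sum_iy_i(\hat v_i-v_i)\|_{L^2}\le C\|y\|(\sqrt n\,h^2+\sqrt h)$;\\
(c) $\|\hat\Omega\|=O_p(1+(nh)^{1/4})$.
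\end{lemma}

\begin{proof}
Let $\circ$ be the entrywise product and $\|\cdot\|_{\rm row}$ the largest Euclidean norm of a row. Summing over the columns of $Y_1,Y_2$ and applying Cauchy--Schwarz gives Schur's bound
\begin{equation}\label{eq:schur}
\|W\circ(Y_1Y_2')\|\le\|W\|\,\|Y_1\|_{\rm row}\|Y_2\|_{\rm row}.
\end{equation}
For $a\ge1$, $\|H^{\circ a}\|_{\rm row}\le h^{a/2}$. Taking $Y_2=I$ in \eqref{eq:schur} yields $\|H^{\circ a}\|\le Ch^{(a-1)/2}$.

(a) The covariance of $\delta_i^l$ and $\delta_{i'}^l$ is a sum of products of joint cumulants. The sum runs over partitions of $l$ copies of $i$ and $l$ copies of $i'$ in which some block contains both kinds. A block with $a$ copies of $i$ and $a'$ copies of $i'$ contributes $\sum_tH_{it}^aH_{i't}^{a'}\operatorname{cum}_{a+a'}(\nu_t)$. Singletons contribute zero.

View each product as a matrix in $(i,i')$. One mixed block has operator norm at most $Ch^{(a+a'-2)/2}$. Every further block multiplies the bound by at most $Ch^{(a+a')/2}$. For a mixed block this follows from \eqref{eq:schur}, and an unmixed block only rescales rows or columns. The covariance matrix therefore has norm at most $Ch^{l-1}$. Also, $|\E\delta_i^3|\le C\sum_t|H_{it}|^3\le Ch^2$.

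(b) Write $\hat v_i-v_i=\sum_tH_{it}^2(\hat\nu_t^2-\nu_t^2)+\sum_tH_{it}^2(\nu_t^2-\E\nu_t^2)$. The first bound follows from \eqref{eq:mz} and $\sum_tH_{it}^4\le h^3$.

For the second, put $\tilde y=(H^{\circ2})'y$. Then $\|\tilde y\|\le C\sqrt h\|y\|$ and $\sum_t|\tilde y_t|\le h\sqrt n\|y\|$. The variable to be bounded is $\sum_t\tilde y_t(\hat\nu_t^2-\E\nu_t^2)$. Its mean is $O(\sqrt n\,h^2\|y\|)$, because
\[
\E\hat\nu_t^2-\E\nu_t^2=-2P_{tt}\E\nu_t^2+\sum_{t'}P_{tt'}^2\E\nu_{t'}^2=O(h).
\]
Up to a constant, it is a quadratic form in $\nu$ with matrix $(I-P)\diag(\tilde y)(I-P)$. This matrix has Frobenius norm at most $\|\tilde y\|$, so the variance is at most $C\|\tilde y\|^2$.

(c) For $K>0$, $\hat\Omega\preceq K^2HH'+H\diag(\hat\nu_t^2\mathbf 1\{|\hat\nu_t|>K\})H'$. Since $\E\hat\nu_t^8\le C$, the last matrix has expected trace at most $CK^{-6}nh$. Take $K=(1+nh)^{1/8}$.
\end{proof}

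\noindent\textbf{Step 1: The plug-in estimator.}
Assumption \ref{a:ss}(ii), \eqref{eq:mz}, and the uniform law of large numbers for Lipschitz functions give $\sup_\theta|Q_n-Q|=o_p(1)$. Thus $\hat\theta-\theta_0=o_p(1)$. With probability tending to one, $S(\hat\theta)=0$, where $S=\partial_\theta Q_n$.

Expand each term of $S(\theta_0)$ to third order in $\delta_i$. The remainder is at most $Cn^{-1}\sum_iM_i\delta_i^4=O_p(h^2)$. The term $n^{-1}\sum_i(m_i^{(1)}-\E m_i^{(1)})\delta_i$ has second moment $O(h/n)$. Applying Lemma \ref{l:var}(a) conditionally on the $w_i$, we obtain
\begin{equation}\label{eq:S0}
S(\theta_0)=n^{-1/2}U_n+\mathcal B_n+O_p(h^2)+o_p(n^{-1/2}),\qquad\mathcal B_n=\frac1{2n}\sum_im_i^{(2)}v_i=O_p(h).
\end{equation}
Let $\varrho_n=n^{-1/2}+h$. A first-order expansion in $\delta_i$ similarly gives $\partial_\theta S(\theta_0)=-A+O_p(\varrho_n)$. Moreover, $A\succeq2c_0I$, and $\partial_\theta S$ has a Lipschitz constant that is $O_p(1)$. Consequently,
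\begin{equation}\label{eq:plug}
\hat\theta-\theta_0=A^{-1}S(\theta_0)+O_p(\varrho_n^2)=O_p(\varrho_n),\qquad\hat A=A+O_p(\varrho_n).
\end{equation}

\noindent\textbf{Step 2: The mean of the draws.}
Let $\E^*$ and $\V^*$ be conditional on the data. The vector $\bar\delta=X(\bar\gamma_1-\hat\gamma)$ has conditional law $N(0,\hat\Omega)$. Its odd moments vanish and $\E\hat v_i^2\le Ch^2$, so
\[
n^{-1/2}\E^*\hE_1=\frac1{2n}\sum_i\hat m_i^{(2)}\hat v_i+O_p(h^2).
\]
Substitute $\hat m_i^{(2)}=m_i^{(2)}+m_i^{(3)}\delta_i+O\big(M_i(\delta_i^2+\|\hat\theta-\theta_0\|)\big)$. The last term contributes $O_p(h\varrho_n)$. By Lemma \ref{l:var}(a) and (b),
\begin{gather*}
\frac1n\sum_im_i^{(2)}(\hat v_i-v_i)=O_p\big(h^2+\sqrt{h/n}\big),\\
\frac1n\sum_im_i^{(3)}v_i\delta_i=O_p(h/\sqrt n),\qquad\frac1n\sum_im_i^{(3)}(\hat v_i-v_i)\delta_i=O_p(h^2).
\end{gather*}
Therefore
\begin{equation}\label{eq:mean}
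n^{-1/2}\E^*\hE_1=\mathcal B_n+O_p(h^2)+o_p(n^{-1/2}).
\end{equation}

\noindent\textbf{Step 3: The variance of the draws.}
Lemma \ref{l:var}(c) implies
\begin{equation}\label{eq:small}
\|\hat\Omega\|(h+n^{-1})=o_p(1+nh^4).
\end{equation}
The derivative of $\hE_1-n^{-1/2}\hat G'\bar\delta$ in $\bar\delta_i$ has norm at most $Cn^{-1/2}M_i|\bar\delta_i|$. By the Gaussian Poincar\'e inequality,
\begin{equation}\label{eq:poin}
\big\|\V^*(\hE_1-n^{-1/2}\hat G'\bar\delta)\big\|\le C\|\hat\Omega\|\,\frac1n\sum_iM_i^2\hat v_i=o_p(1+nh^4).
\end{equation}
Let $G$ and $\tilde G$ have rows $\E m_i^{(1)\prime}$ and $m_i^{(1)\prime}$. The columns $\varpi_t$ of $n^{-1/2}G'H$ satisfy
\begin{equation}\label{eq:weights}
\sum_t\|\varpi_t\|^2\le C,\qquad\max_t\|\varpi_t\|^2\le Ch.
\end{equation}
By \eqref{eq:mz} and Chebyshev's inequality,
\[
n^{-1}G'\hat\Omega G=\sum_t\varpi_t\varpi_t'\hat\nu_t^2=n^{-1}G'\Omega G+o_p(1),
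\]
and $n^{-1}G'\Omega G$ is bounded. Independence of the stages gives $n^{-1}(\tilde G-G)'\hat\Omega(\tilde G-G)=O_p(h)$. By \eqref{eq:plug}, $n^{-1}\|\hat G-\tilde G\|^2=O_p(h+n^{-1})$. Cauchy--Schwarz and \eqref{eq:small} now yield
\begin{equation}\label{eq:G}
n^{-1}\hat G'\hat\Omega\hat G=n^{-1}G'\Omega G+o_p(1+nh^4).
\end{equation}
Hence $\kappa^{-1}\sum_s\hE_s-\E^*\hE_1=\kappa^{-1/2}O_p(1+\sqrt n\,h^2)$. Combining this with \eqref{eq:S0}--\eqref{eq:mean} proves (i).

\medskip\noindent\textbf{Step 4: Coverage.}
Since $\sum_i\E m_i=0$, we have $U_n=n^{-1/2}\sum_i(m_i-\E m_i)+\sum_t\varpi_t\nu_t$. The summands are independent, and by \eqref{eq:weights} the sum of their fourth moments is $O(n^{-1}+h)$. Lyapunov's theorem gives the normal limit.

Next, $\hat\Sigma=n^{-1}\sum_i\E m_im_i'+o_p(1)$. When $nh^4\to0$, \eqref{eq:G} therefore implies
\begin{equation}\label{eq:sig}
\hat\sigma_n^2=\sigma_n^2+\frac1n\sum_i(c'A^{-1}\E m_i)^2+o_p(1).
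\end{equation}
The points in \eqref{eq:ci} equal $c'\theta^*-n^{-1/2}c'\hat A^{-1}(\hat\Sigma^{1/2}\zeta_s+\hE_s-\E^*\hE_1)$, up to a common shift that is $o_p(n^{-1/2})$. By \eqref{eq:poin}, the conditional law of $c'\hat A^{-1}(\hat\Sigma^{1/2}\zeta_s+\hE_s-\E^*\hE_1)/\hat\sigma_n$ converges in probability to $N(0,1)$. As $\kappa\to\infty$, the endpoints of the CI are thus $c'\theta^*\pm z_{1-\alpha/2}\hat\sigma_n/\sqrt n+o_p(n^{-1/2})$. With \eqref{eq:sig}, this proves (ii).\qed

\subsection{Proof of Theorem \ref{t:eq}}\label{p:eq}
Let $\mathcal X\subset[0,1]$ be finite, and identify distributions on $\mathcal X$ with probability vectors $p$. Let $\mathbf 1_x$ be the point mass at $x$. For $x\in\mathcal X$ and a list $\mathbf x=(x_1,\dots,x_\ell)\in\mathcal X^\ell$ with $\ell\le T$, define
\[
D_xf(p)=\frac d{dt}f\big(p+t(\mathbf 1_x-p)\big)\Big|_{t=0},\qquad
\mathcal K_{\mathbf x}=\Big(1+\frac{D_{x_\ell}}{T-\ell+1}\Big)\cdots\Big(1+\frac{D_{x_1}}T\Big).
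\]
Take two fixed lists $\mathbf x^+,\mathbf x^-$ of length $\ell\ge r+1$ whose power sums of orders $1,\dots,r$ agree. Put
\[
\cL=T(\mathcal K_{\mathbf x^+}-\mathcal K_{\mathbf x^-}),\qquad
v=\sum_{a=1}^\ell(\mathbf 1_{x_a^+}-\mathbf 1_{x_a^-}),\qquad\Lambda=\sum_{x\in\mathcal X}v_xx^{r+1}.
\]
We call a family of differential operators \emph{bounded} if their orders are bounded and their coefficients are polynomials in $p$ whose degrees and coefficients are bounded uniformly in $T$.

\begin{lemma}\label{l:op}\hfill\\
(a) If $f(p)=\E_p\chi(\hat u)$ for a function $\chi$ of the report, then $\cL f=0$.\\
(b) $\cL=\partial_v+T^{-1}\mathcal R_T$, where $\partial_v$ is the derivative in direction $v$ and $\mathcal R_T$ is a bounded family.\\
(c) For smooth $g$,
\[
\cL\,g(b(p))=T\sum_{l=r+1}^\ell\frac{\Delta_l(b(p))}{(T)_l}\,g^{(l)}(b(p)),
\]
where the polynomials $\Delta_l$ do not depend on $T$, and $\Delta_{r+1}=(-1)^r\Lambda/(r+1)$.
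\end{lemma}

\begin{proof}
(a) Let $f(p)=\E_p\psi(d_1,\dots,d_J)$ with $\psi$ symmetric. Differentiating the product measure gives
\[
(1+D_x/J)f(p)=\E_p\psi(x,d_2,\dots,d_J).
\]
Apply this with $J=T,T-1,\dots,T-\ell+1$. It shows that $\mathcal K_{\mathbf x}\E_p\chi(\hat u)$ is the expectation of $\chi(\hat u)$ when the first $\ell$ observations are fixed at $\mathbf x$. For all values of the remaining observations, $\mathbf x^+$ and $\mathbf x^-$ produce the same report.

(b) Expand the products and use $\sum_a(D_{x_a^+}-D_{x_a^-})=\partial_v$.

(c) Write $e_l^a=e_l(x_1-b,\dots,x_a-b)$. We claim that the first $a$ factors of $\mathcal K_{\mathbf x}$ map $g(b)$ to $\sum_{l=0}^ae_l^a\,g^{(l)}(b)/(T)_l$. This is true for $a=0$. Since $de_l^a/db=-(a-l+1)e_{l-1}^a$, the derivative of this sum in $b$ is
\[
\sum_{l=1}^{a+1}\frac{(T-l+1)-(a-l+1)}{(T)_l}\,e_{l-1}^a\,g^{(l)}=(T-a)\sum_{l=1}^{a+1}\frac{e_{l-1}^a\,g^{(l)}}{(T)_l}.
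\]
On functions of $b$, $D_x=(x-b)\,d/db$. The identity $e_l^{a+1}=e_l^a+(x_{a+1}-b)e_{l-1}^a$ then completes the induction.

Thus $\Delta_l(b)=e_l(\mathbf x^+-b)-e_l(\mathbf x^--b)$. The shifted lists have equal power sums up to order $r$, and their power sums of order $r+1$ differ by $\Lambda$. Newton's identities give $\Delta_l=0$ for $l\le r$ and the stated value of $\Delta_{r+1}$.
\end{proof}

Let $\cL^*$ be the formal transpose of $\cL$ with respect to Lebesgue measure on the simplex. If $\varphi$ is smooth and compactly supported in the open simplex, then $\pi=\cL^*\varphi$ satisfies
\begin{equation}\label{eq:adj}
\int f\pi\,dp=\int\varphi\,\cL f\,dp\qquad\text{for all smooth }f.
\end{equation}
By Lemma \ref{l:op}(a), $\int\E_p\chi(\hat u)\,\pi(p)\,dp=0$ for all $\chi$, including $\chi=1$. If $\pi$ is real and nonzero, its positive and negative parts therefore have equal mass. After normalization, they are observationally equivalent populations.

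We now choose the lists and $\varphi$. If $\omega(u)=0$, take both populations to be the same point mass at some $F$ with $u(F)=u$. Otherwise, fix $\varepsilon'\in(0,\omega(u))$.

\medskip\noindent\textbf{Step 1: The lists.}
There are a finite set $\mathcal X$ and strictly positive rational probability vectors $p^+,p^-$ on it such that
\begin{equation}\label{eq:pp}
u(p^+)=u(p^-),\qquad\|u(p^\pm)-u\|<\varepsilon',\qquad\Big|\sum_x(p_x^+-p_x^-)x^{r+1}-\omega(u)\Big|<\varepsilon'.
\end{equation}
To see this, start from distributions attaining $\mu^+(u)$ and $\mu^-(u)$. Approximate them by strictly positive rational vectors on the grid $\{0,1/J,\dots,1\}$, where $r$ divides $J$, with errors $O(1/J)$ in the first $r+1$ moments. Mix both with the uniform distribution on $\{0,1/r,\dots,1\}$, giving the latter a small fixed rational weight. The remaining mismatch in the first $r$ moments is $O(1/J)$. Remove it by changing the weights of the first vector at these $r+1$ points, keeping total mass one. The changes solve a fixed Vandermonde system, so they are rational and $O(1/J)$. For large $J$, positivity is preserved and \eqref{eq:pp} holds.

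Choose a positive integer $K$ such that $v=K(p^+-p^-)$ has integer entries. Let $\mathbf x^+$ contain $x$ with multiplicity $\max(v_x,0)$, and let $\mathbf x^-$ contain it with multiplicity $\max(-v_x,0)$. These lists have equal length, which exceeds $r$ for large $K$, and equal power sums up to order $r$. Also, $|\Lambda/K-\omega(u)|<\varepsilon'$.

\medskip\noindent\textbf{Step 2: The populations.}
Let $\rho$ be a smooth probability density on the hyperplane $\{\sum_xp_x=0\}$, supported near the origin, and set
\[
\varphi(p)=\frac1K\int_0^1\rho\big(p-p^--t(p^+-p^-)\big)\,dt.
\]
If the support of $\rho$ is small, then $\varphi$ is compactly supported in the open simplex and $\|u(p)-u\|\le\varepsilon'$ on its support. Moreover, $\rho(\cdot-p^+)$ and $\rho(\cdot-p^-)$ then have disjoint supports.

The fundamental theorem of calculus gives $-\partial_v\varphi=\rho(\cdot-p^+)-\rho(\cdot-p^-)$. By Lemma \ref{l:op}(b),
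\[
\pi=\cL^*\varphi=\rho(\cdot-p^+)-\rho(\cdot-p^-)+O(1/T)
\]
uniformly in $p$. The positive and negative parts of $\pi$ thus have common mass $1+O(1/T)$. Let $\Pi_+$ and $\Pi_-$ be their normalizations, with the labels exchanged if $r$ is odd.

\medskip\noindent\textbf{Step 3: The gap.}
Let $g$ be as in the theorem. Let $g_T$ be its convolution, at bandwidth $1/T$, with a smooth compactly supported kernel of integral one whose moments of orders $1,\dots,r+1$ vanish. Then
\[
|g-g_T|\le CT^{-r-2},\qquad|g^{(r+1)}-g_T^{(r+1)}|\le C/T,\qquad|g_T^{(l)}|\le CT^{l-r-2}\quad(r+2\le l\le\ell).
\]
Applying \eqref{eq:adj} and Lemma \ref{l:op}(c) to $g_T$ gives, uniformly in $g$,
\[
T^r\int g(b(p))\,\pi(p)\,dp=\frac{(-1)^r\Lambda}{(r+1)K}\int g^{(r+1)}(b(p))\,K\varphi(p)\,dp+O(1/T).
\]
The function $K\varphi$ is a probability density on whose support $|b(p)-u_1|\le\varepsilon'$. Since $\omega\le1$, the right side is within $2\varepsilon'+O(1/T)$ of $(-1)^rg^{(r+1)}(u_1)\omega(u)/(r+1)$. Take $\varepsilon'\le\varepsilon/3$ and $T$ large.\qed

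\subsection{Proof of Theorem \ref{t:low}}\label{p:low}
The target depends on the realized group means. Under a prior, it may fluctuate by $k^{-1/2}$, which can exceed $T^{-r}$. We therefore compare it with a statistic that tracks these fluctuations.

\medskip\noindent\textbf{Step 1: Stability.}
Let $\theta^\circ$ be the parameter at the reference array. Over $\cN_\varepsilon$, $Q$ and its first two derivatives change by at most $C\varepsilon$, uniformly in $\theta$. For small $\varepsilon$, Assumption \ref{a:ss} then implies that $\partial_\theta^2Q\preceq-c_0I$ on a fixed ball around $\theta^\circ$, and that $Q$ falls short of its maximum by a fixed amount outside this ball. The maximizer is thus unique and within $C\varepsilon$ of $\theta^\circ$. Assumption \ref{a:ss}(iii) holds throughout $\cN_\varepsilon$ with a smaller constant. The same statements apply to mixtures of these objective functions.

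\medskip\noindent\textbf{Step 2: Two priors.}
Take a finite $\varepsilon/2$-net of $\mathcal M_r$. For group $j$, apply Theorem \ref{t:eq}, with tolerance $\varepsilon/2$, at the net point closest to $u(F_j^\circ)$. Exchange the two populations if $\lambda_j<0$. Since the net is finite, all bounds are uniform in $j$.

Drawing the $F_j$ independently defines two priors on $\cN_\varepsilon$. Denote the resulting probabilities and expectations by $\Pp_\pm$ and $\E_\pm$. The reports and the SS data have the same joint law under $\Pp_+$ and $\Pp_-$.

Let $\bar\theta$ maximize $(\E_+Q+\E_-Q)/2$, and let $-\bar A$ be the Hessian of this function at $\bar\theta$. Both are nonrandom and within $C\varepsilon$ of their reference values. Define
\[
f_j(b)=c'\bar A^{-1}\frac1L\sum_{i:j(i)=j}\E\,m(\bar\theta,w_i,b).
\]
The first-order condition at $\bar\theta$ gives $\E_\pm k^{-1}\sum_jf_j(b_j)=\pm\Gamma_n$ for some $\Gamma_n$. At the mean of the net point of group $j$, $f_j^{(r+1)}$ equals $\lambda_j+O(\varepsilon)$. Theorem \ref{t:eq} and the uniform continuity of $\omega$ therefore imply
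\begin{equation}\label{eq:gam}
|T^r\Gamma_n-B_n|\le\eta/2
\end{equation}
for small $\varepsilon$ and large $n$.

\medskip\noindent\textbf{Step 3: A representation of the target.}
By independence across groups and Theorem \ref{t:eq}, both $\partial_\theta Q(\bar\theta)$ and $\partial_\theta^2Q(\bar\theta)+\bar A$ are $O_p(k^{-1/2}+T^{-r})$ under either prior. Step 1 and a Taylor expansion give
\[
c'\theta_0=c'\bar\theta+\frac1k\sum_jf_j(b_j)+O_p(k^{-1}+T^{-2r}).
\]
In both parts of the theorem, $k^{-1}\le CT/n=O(T^{1-2r})$. As $r\ge2$, the remainder is $o_p(T^{-r})$. Define the statistic
\[
\tau_n=c'\bar\theta+\frac1k\sum_j\big\{f_j(\hat b_j)-\E_\pm f_j(\hat b_j)\big\}.
\]
It does not depend on the sign, by observational equivalence. Under $\Pp_\pm$,
\begin{equation}\label{eq:rep}
c'\theta_0=\tau_n\pm\Gamma_n+Y_n^\pm+o_p(T^{-r}),
\end{equation}
where $Y_n^\pm$ is the centered average of the independent variables $f_j(b_j)-f_j(\hat b_j)$. The $f_j$ are uniformly Lipschitz, so $\E_\pm(Y_n^\pm)^2\le C/(kT)\le C/n$.

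\medskip\noindent\textbf{Step 4: Part (i).}
Here $Y_n^\pm=o_p(T^{-r})$. The event $\{t_n\le\tau_n\}$ has the same probability under both priors, so
\[
\Pp_+(t_n\le\tau_n)+\Pp_-(t_n>\tau_n)=1.
\]
By \eqref{eq:gam} and \eqref{eq:rep}, the two probabilities of $\{|t_n-c'\theta_0|\ge(B_n-\eta)T^{-r}\}$ sum to at least $1-o(1)$. Each is at most the supremum over $\cN_\varepsilon$, which proves the first claim.

For the second, coverage under $\Pp_+$ implies that $\sup I_n\ge\tau_n+(B_n-\eta)T^{-r}$ with probability at least $1-\alpha-o(1)$. Coverage under $\Pp_-$ gives the same bound for the event $\inf I_n\le\tau_n-(B_n-\eta)T^{-r}$. Each event has the same probability under the two priors. Their intersection therefore has probability at least $1-2\alpha-o(1)$.

\medskip\noindent\textbf{Step 5: Part (ii).}
We may take $\eta<\liminf B_n$. Suppose that $t_n$ is uniformly centered normal. Under either prior, $\sqrt n(t_n-c'\theta_0)$ is tight, and each of its limit laws is symmetric with finite variance. Since $T^r/\sqrt n$ is bounded, each limit law of $T^r(t_n-c'\theta_0)$ has mean zero. The same holds for $T^rY_n^\pm$, which is centered and bounded in $L^2$.

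Pass to a subsequence on which these two variables converge jointly under both priors, and on which $T^r\Gamma_n\to\Gamma$. By \eqref{eq:gam}, $\Gamma>0$. By \eqref{eq:rep}, the limit law of $T^r(t_n-\tau_n)$ has mean $\Gamma$ under $\Pp_+$ and mean $-\Gamma$ under $\Pp_-$. But this statistic has the same law under both priors, a contradiction.\qed

\subsection{Proofs of Theorem \ref{t:up} and Corollary \ref{c:thr}}
We first treat one group and drop the index $j$. Let $\mu_{r+1}(F)$ be the central moment of order $r+1$.

\begin{lemma}\label{l:C}
Uniformly over $F$, and over $f$ whose derivatives of orders $0,\dots,2r+1$ are bounded by one,
\begin{gather*}
\|\mathcal Cf-f(b)-f'(b)(\hat b-b)\|_{L^2}\le C/T,\\
\E\,\mathcal Cf=f(b)+\frac{(-1)^r\{\bar\mu(u(F))-\mu_{r+1}(F)\}}{(r+1)T^r}f^{(r+1)}(b)+o(T^{-r}).
\end{gather*}
\end{lemma}

\begin{proof}
Let $\bar a_l=e_l(d_1-\hat b,\dots,d_T-\hat b)/(T)_l$ for $l\le2r$. As formal power series,
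\[
\prod_t\{1+z(d_t-\hat b)\}=\exp\Big(T\sum_{a\ge2}\frac{(-1)^{a-1}}a\,\hat\mu_az^a\Big).
\]
Thus $\bar a_l$ is a finite sum of terms indexed by partitions $l=l_1+\dots+l_J$ with all parts at least two. Such a term is $O(T^{J-l})$, and $J-l\le-l/2$. The coefficient $a_l$ collects the terms whose parts are all at most $r$. In particular, $a_0=1$, $a_1=0$, and $a_l=O(1/T)$ for $l\ge2$. This proves the first bound.

The terms omitted from $a_l$ are $O(T^{-r-1})$, except for the partition with the single part $r+1$. That term equals $(-1)^r\hat\mu_{r+1}/\{(r+1)T^r\}+O(T^{-r-1})$. Hence
\begin{equation}\label{eq:Cf}
\mathcal Cf=\sum_{l=0}^{2r}\bar a_lf^{(l)}(\hat b)+\frac{(-1)^r\{\bar\mu(\hat u)-\hat\mu_{r+1}\}}{(r+1)T^r}f^{(r+1)}(\hat b)+O(T^{-r-1}).
\end{equation}
For $f(b)=b^J$ with $J\le2r$, the shift formula $e_J(d)=\sum_l\binom{T-l}{J-l}\hat b^{J-l}e_l(d-\hat b)$ shows that the sum in \eqref{eq:Cf} equals $e_J(d)/\binom TJ$. Its mean is $b^J$. The sum is therefore unbiased for polynomials of degree at most $2r$.

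Replacing $f$ by its Taylor polynomial of degree $2r$ at $b$ changes the sum by at most $C\sum_lT^{-l/2}|\hat b-b|^{2r+1-l}$. This has mean $O(T^{-r-1/2})$. Finally, sample moments converge uniformly over $F$, and $\bar\mu$ is bounded and uniformly continuous. Taking expectations in \eqref{eq:Cf} completes the proof.
\end{proof}

Condition on the $w_i$, and apply the lemma to each coordinate of $L^{-1}\sum_{j(i)=j}m(\theta_0,w_i,\cdot)$. By independence across groups, the centered nonlinear terms average to $O_p(T^{-1}k^{-1/2})$. This is $o_p(n^{-1/2})$ because $n\le CkT$. Replacing $m_i^{(1)}$ and $m_i^{(r+1)}$ by their means costs $O_p((nT)^{-1/2})$. Therefore $\tilde S(\theta_0)=O_p(n^{-1/2}+T^{-r})$, and
\[
c'A^{-1}\tilde S(\theta_0)=n^{-1/2}c'A^{-1}U_n+\tilde B_nT^{-r}+o_p(n^{-1/2}+T^{-r}),
\]
where
\[
\tilde B_n=\frac{(-1)^r}{(r+1)k}\sum_j\lambda_j\{\bar\mu(u(F_j))-\mu_{r+1}(F_j)\}.
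\]
Each difference in braces is at most $\omega(u(F_j))/2$ in absolute value, so $|\tilde B_n|\le B_n$.

Uniformly in $\theta$, $\partial_\theta\tilde S-\partial_\theta S=O_p(1/T)$. By Step 1 of Section \ref{p:sim}, $I+\hat A^{-1}\partial_\theta\tilde S=O_p(\varrho_n)$ on $O_p(\varrho_n)$-neighborhoods of $\theta_0$. By induction, the iterates stay in such neighborhoods and satisfy
\[
\theta^{[l+1]}-\theta_0=\hat A^{-1}\tilde S(\theta_0)+O_p(\varrho_n)\|\theta^{[l]}-\theta_0\|.
\]
After $r$ steps, $\tilde\theta-\theta_0=A^{-1}\tilde S(\theta_0)+O_p(\varrho_n\|\tilde S(\theta_0)\|+\varrho_n^{r+1})$. Since $\varrho_n=n^{-1/2}+T^{-1}$, this proves (i).

For (ii), the residuals are bounded, so $\|\hat\Omega\|\le C$. The remainders in \eqref{eq:small} and \eqref{eq:G} are then $o_p(1)$, and \eqref{eq:sig} holds without a condition on $nh^4$. Let $\tilde\lambda_j=c'A^{-1}L^{-1}\sum_{j(i)=j}m_i^{(r+1)}$. Assumption \ref{a:ss}(ii), \eqref{eq:plug}, and the continuity of $\omega$ give
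\[
\hat B_n=\frac1{2(r+1)k}\sum_j|\tilde\lambda_j|\,\omega(u(F_j))+o_p(1).
\]
The bound $|\tilde\lambda_j|\ge\operatorname{sign}(\lambda_j)\tilde\lambda_j$ and Chebyshev's inequality give $\hat B_n\ge B_n-o_p(1)$. Coverage follows from (i) and the central limit theorem for $U_n$. If $L\to\infty$ or the $m_i^{(r+1)}$ are nonrandom, then $k^{-1}\sum_j|\tilde\lambda_j-\lambda_j|=o_p(1)$, so $\hat B_n=B_n+o_p(1)$. This proves Theorem \ref{t:up}.

For the corollary, Step 1 of Section \ref{p:low} shows that Theorems \ref{t:sim} and \ref{t:up} apply along every sequence of arrays in $\cN_\varepsilon$. The fourth-moment bound in Step 4 of Section \ref{p:sim} gives the normal approximation of $U_n$ in bounded Lipschitz distance, even if $\sigma_n\to0$. This proves sufficiency and the claim about $\theta^*$. Necessity follows by applying parts (i) and (ii) of Theorem \ref{t:low} along subsequences.\qed

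\subsection{Proof of Theorem \ref{t:res}}
Throughout, $\xi=T^{r/(r+1)}$.

\medskip\noindent\textbf{Lower bound.}
Let $\mathcal X=\{a/(r+1):a=0,\dots,r+1\}$, and let $v$ have entries $(-1)^a\binom{r+1}a$. The positive and negative parts of $v$ define two lists with equal power sums up to order $r$ and with $\Lambda\ne0$. Let $\cL$ be their operator, and define $\cL_\xi f=e^{-\ii\xi b}\cL(e^{\ii\xi b}f)$. By Lemma \ref{l:op}(c),
\begin{equation}\label{eq:one}
\cL_\xi1=T\sum_{l=r+1}^\ell\frac{\Delta_l(b)(\ii\xi)^l}{(T)_l}=\ii^{r+1}\Delta_{r+1}+o(1)
\end{equation}
uniformly in $p$.

The operator $\cL_\xi$ is obtained from $\cL$ by replacing the $a$-th factor of each product with
\[
\Big(1+\frac{\ii\xi(x_a-b(p))}{T-a+1}\Big)+\frac{D_{x_a}}{T-a+1}.
\]
The expression in parentheses is affine in $p$ and has bounded coefficients, because $\xi\le T$. When the products are expanded, each term that contains some $D_x$ carries a factor $O(1/T)$. Hence $\cL_\xi$ is a bounded family of operators plus multiplication by a function. Evaluating at the constant $1$ and using \eqref{eq:one} shows that this function is uniformly bounded.

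Fix a smooth probability density $\varphi_0$ that is compactly supported in the open simplex, and put
\[
\pi=\cL^*(e^{-\ii\xi b}\varphi_0)=e^{-\ii\xi b}\cL_\xi^*\varphi_0.
\]
The decomposition of $\cL_\xi$ gives $\int|\pi|\,dp\le C$. By \eqref{eq:adj} and \eqref{eq:one},
\[
\int e^{\ii\xi b}\pi\,dp=\int\varphi_0\,\cL_\xi1\,dp\longrightarrow\ii^{r+1}\Delta_{r+1}\ne0.
\]
So one of $\cos(\xi b)$ and $\sin(\xi b)$, integrated against one of $\operatorname{Re}\pi$ and $\operatorname{Im}\pi$, is at least $1/C$ in absolute value. Since $\cL$ is real, $\operatorname{Re}\pi$ and $\operatorname{Im}\pi$ are images of real test functions under $\cL^*$. As in Section \ref{p:eq}, the normalized positive and negative parts are equivalent populations, and the normalizing mass is at most $C$. The functions $\cos(\xi b)/(C\xi^s)$ and $\sin(\xi b)/(C\xi^s)$ belong to $\mathcal H_s$. It follows that $\mathcal D_{r,s}(T)\ge\xi^{-s}/C$.

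\medskip\noindent\textbf{Upper bound.}
Let $\|\cdot\|_\infty$ be the supremum norm on $[-1,2]$. The main step is to estimate polynomials of degree up to order $\xi$ from the report.

\begin{lemma}\label{l:poly}
There are $c_1,C>0$ such that the following holds for large $T$. For each polynomial $f$ of degree at most $J$, where $1\le J\le c_1\xi$, there is a polynomial $\chi$ of the report with
\[
\sup_F|\E_F\chi(\hat u)-f(b(F))|\le C\|f\|_\infty(J/\xi)^{r+1}.
\]
\end{lemma}

\begin{proof}
Take $c_1\le1/2$, so that $J\le T/2$. Write $f(b)=\sum_{a\le J}f_ab^a$, and define a linear functional on power series by
\[
\mathcal I\Big(\sum_ay_az^a\Big)=\sum_{a\le J}f_ay_a\Big/\binom Ta.
\]
Since $\binom{T-l}{a-l}/\binom Ta=(a)_l/(T)_l$,
\begin{equation}\label{eq:I}
\mathcal I\big(z^l(1+bz)^{T-l}\big)=f^{(l)}(b)/(T)_l\qquad(l\le J),
\end{equation}
and the left side vanishes for $l>J$. Let $\log_r(z)=\sum_{a=1}^r(-1)^{a-1}z^a/a$ be the truncated series of $\log(1+z)$. Define
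\[
\chi=\mathcal I\Big(\exp\sum_{t=1}^T\log_r(zd_t)\Big),
\]
which is a polynomial in the report. By independence, $\E_F\chi=\mathcal I\big(\{1+bz+R(z)\}^T\big)$, where
\[
R(z)=\int\big\{e^{\log_r(zx)}-1-zx\big\}\,dF(x).
\]
The function $R$ is entire, and $|R(z)|\le C|z|^{r+1}$ for $|z|\le1/2$, uniformly in $F$.

Substitute $y=z/(1+bz)$. Near zero, $\{1+bz+R(z)\}^T=(1+bz)^T\Phi(y)$, where
\[
\Phi(y)=\Big\{1+(1-by)R\Big(\frac y{1-by}\Big)\Big\}^T=1+\sum_{l\ge r+1}\phi_ly^l.
\]
For $|y|\le1/3$, $\Phi$ is analytic and $|\Phi(y)|\le\exp(CT|y|^{r+1})$. Cauchy's estimate on the circle of radius $T^{-1/(r+1)}$ gives $|\phi_l|\le CT^{l/(r+1)}$. By \eqref{eq:I} and $(T)_l\ge(T/2)^l$,
\[
|\E_F\chi-f(b)|=\Big|\sum_{l=r+1}^J\frac{\phi_lf^{(l)}(b)}{(T)_l}\Big|\le C\sum_{l=r+1}^J(2/\xi)^l|f^{(l)}(b)|.
\]
Bernstein's bound on the growth of a polynomial off an interval \citep[Chapter 4]{DL} gives $|f(z)|\le\|f\|_\infty e^{CJ|z-b|}$ for $b\in[0,1]$ and complex $z$ with $|z-b|\le1/2$. Cauchy's estimate with radius $l/(2J)$ then yields $|f^{(l)}(b)|\le(CJ)^l\|f\|_\infty$. For small $c_1$, the last sum is dominated by a geometric series with ratio at most $1/2$, which gives the claim.
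\end{proof}

Let $\Pi$ and $\Pi'$ be equivalent. They give $\chi(\hat u)$ the same mean, so the polynomials in the lemma satisfy
\[
|\E_\Pi f(b)-\E_{\Pi'}f(b)|\le C\|f\|_\infty(J/\xi)^{r+1}.
\]
For $g\in\mathcal H_s$, Jackson's theorem \citep[Chapter 7]{DL} provides polynomials $g_l$ of degree at most $2^l$ with $\|g-g_l\|_\infty\le C2^{-ls}$. Let $l_*$ be the largest $l$ with $2^l\le c_1\xi$, and put $g_{-1}=0$. Apply the last display to each difference $g_l-g_{l-1}$. This gives
\[
|\E_\Pi g(b)-\E_{\Pi'}g(b)|\le C2^{-l_*s}+C\sum_{l=0}^{l_*}2^{-ls}(2^l/\xi)^{r+1}\le C\xi^{-s},
\]
where the final inequality uses $s<r+1$.\qed

\end{document}
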